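# How many coefficients of a cut can non-negativity make negative?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukasawa and Günlük showed that multi-row cuts can have negative coefficients once the basic integer variables are required to be non-negative. We ask how common such coefficients can be. For an $m$-row model with basic solution $f>0$, let $\omega(f)$ be the supremum, over minimal valid functions, of the probability that a column with a uniformly random direction receives a negative coefficient.

We determine $\omega(f)$ exactly, for every $m\ge2$, whenever $d=\min_i f_i$ exceeds an absolute constant. Wedges in two of the rows are then optimal, and $\omega(f)\sim1/(2\pi d)$. Some lower bound on $d$ is necessary, but our constant is very large. For all $f>0$ we give a weaker explicit bound, also independent of $m$, which is below $0.3$ when $d\ge1/2$. We also show that $\omega(f)$ is the limiting largest fraction of negative coefficients in a cut for a Gaussian tableau with many more than $m^22^m$ columns.

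**Keywords:** Mixed integer programming, valid inequalities, solid angles, Gaussian measure.

## 1 Introduction

Take $m\ge2$ rows of a simplex tableau whose basic variables are integer and non-negative, and treat the non-basic variables as continuous. This gives the set

$$X^+=\Big\{(x,s)\in\mathbb Z^m_+\times\mathbb R^n_+ \;:\; x=f+\sum_{j=1}^n r^js_j\Big\}.$$

We assume that $f>0$ and $f\notin\mathbb Z^m$, and we call $d=\min_i f_i$ the *depth* of $f$.

Fukasawa and Günlük [13] call a convex set *non-negative lattice-point free* (NLPF) if its interior misses $\mathbb Z^m_+$. They show that an NLPF polyhedron $B=\{x: a_i^T(x-f)\le1,\ i=1,\dots,k\}$ yields the cut

$$\sum_j\psi_B(r^j)s_j\ge1,\qquad\text{where }\ \psi_B(r)=\max_i a_i^Tr .$$

Dey and Wolsey [11] study the same construction. Basu et al. [6] prove that every minimal valid function has this form, and $k\le2^m$ facets suffice (see [2]). The coefficient $\psi_B(r)$ is negative exactly when $r$ is interior to the recession cone $RC(B)$. This never happens for a lattice-free set, so negative coefficients are due entirely to the sign constraints.

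We ask what fraction of all directions one cut can treat in this way. Let $\gamma$ be the standard Gaussian measure, which on cones is the normalized solid angle, and define

$$\omega(f)=\sup_B\ \gamma\{r:\psi_B(r)<0\},$$

where $B$ ranges over the NLPF polyhedra with $f$ in their interior.

To our knowledge this quantity has not been studied. Two-row wedge cuts were tested computationally in [5]. Cuts have been compared on random columns in [7, 14], and in the worst case for any number of rows in [3], but those analyses concern free integer variables.

Our main result, Theorem 3.1, is that two rows are enough when $d$ exceeds an absolute constant. In that case, for every $m$, the number $\omega(f)$ equals

$$\omega_2(f):=\frac1{2\pi}\max_{i\ne j}\Big(\arctan\frac{\hat f_j}{f_i}+\arctan\frac{1-\hat f_j}{f_i}\Big),\qquad \hat f_j=f_j-\lfloor f_j\rfloor. \tag{1}$$

The constant does not depend on $m$, so the number of rows may be arbitrarily large compared with the depth.

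**Example 1.1** *Let $f=(d,\dots,d)$ with $d\in\frac12+\mathbb Z_+$, and let $\epsilon>0$. The functions*

$$\psi(r)=\frac{r_1+2(d+\epsilon)|r_2|}{\epsilon},\qquad \psi'(r)=\frac1\epsilon\Big(r_1+\frac{2(d+\epsilon)}{m-1}\sum_{i\ge2}|r_i|\Big)$$

*are at least $1$ on $\mathbb Z^m_+-f$, so both are valid. The first comes from a wedge, and the second from a translated cone with $2^{m-1}$ facets. As $\epsilon\to0$, the probability that $\psi<0$ tends to $\frac1\pi\arctan\frac1{2d}=\omega_2(f)$, which is $0.25$ for $d=1/2$. At this depth the corresponding probability for $\psi'$ tends to $0.212\ldots$ as $m\to\infty$. Thus a cut that uses all the rows can be negative on a set whose measure does not decay with $m$.*

The closest geometric results are a theorem of Banaszczyk and Szarek [4] and its extension by Szusterman [16]. They bound the covering radius of a convex set in terms of its Gaussian measure alone. Adapting them to the orthant gives an upper bound on $\omega(f)$ that is too large by a factor of order $\sqrt{\log d}$. The exact value requires a description of the nearly optimal cones, and this is the main part of our proof.

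Section 2 restates the problem in terms of cones and proves the bound that holds at every depth. Section 3 proves the exact formula. Section 4 treats cuts that are chosen after the columns have been seen.

## 2 Negative coefficients and free cones

Let $\Lambda=\mathbb Z^m_+-f$, and call a set *free* if it misses $\Lambda$. An *open cone* is a nonempty open convex set that is invariant under positive scaling. A free open cone lies in a half-space, so it misses $0$ and has measure at most $1/2$.

We write $D$ for the open Euclidean unit ball and $g$ for a standard Gaussian vector in the space at hand. The standard normal distribution function and density are $\Phi$ and $\varphi$.

### 2.1 From valid functions to cones

**Lemma 2.1**

*(i) If $\sum_j\alpha_js_j\ge1$ is valid for $X^+$, then the cone generated by $\{r^j:\alpha_j\le0\}$ is free.*

*(ii) If $F$ is a compact subset of a free open cone $C$, then $\psi_B<0$ on $F$ for some NLPF polyhedron $B$ with $f\in int(B)$.*

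*(iii) $\omega(f)$ is the supremum of $\gamma(C)$ over all free open cones $C$.*

**Proof.** (i) A point of $\Lambda$ in this cone would give a point of $X^+$ with $\sum_j\alpha_js_j\le0$.

(ii) Choose a full-dimensional polytope in $C$ whose interior contains $F$, and let $K$ be the cone that it generates. By compactness, there is a $c>0$ such that $x+c|x|D\subseteq C$ for all nonzero $x\in K$. For $x\in K$ and $y\in\Lambda$ we therefore have

$$|y-x|\ge\max\{c|x|,\ \mathrm{dist}(0,\Lambda)-|x|\}.$$

Hence $K$ has positive distance from $\Lambda$. Take $u\in int(K)$ shorter than this distance. Then $B=f-u+K$ is NLPF, contains $f$ in its interior, and has recession cone $K$.

(iii) We have $\psi_B\ge1$ on $\Lambda$, so $\{\psi_B<0\}$ is empty or a free open cone. The reverse inequality follows from (ii). ∎

For $i\ne j$, consider the wedge

$$W_{ij}=\{r:\ \hat f_jr_i<f_ir_j<-(1-\hat f_j)r_i\}.$$

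If $x\ge0$ and $r=x-f\in W_{ij}$, then $-f_i\le r_i<0$, and so $\lfloor f_j\rfloor<x_j<\lfloor f_j\rfloor+1$. Thus $W_{ij}$ is free. Its measure is the term for $(i,j)$ in (1). Using also the concavity of $\arctan$ on $\mathbb R_+$, we obtain

$$\omega(f)\ge\omega_2(f)\qquad\text{and}\qquad \frac1{2\pi}\arctan\frac1d\le\omega_2(f)\le\frac1\pi\arctan\frac1{2d}. \tag{2}$$

A maximizing pair in (1) cannot have $f_i$ and $f_j$ both integral, because replacing $j$ by a fractional row would increase the angle. We can therefore apply Lemma 2.1(ii) to these two rows alone. It follows that two-row wedge cuts come arbitrarily close to the value $\omega_2(f)$.

### 2.2 Gaussian measure and non-negative lattice points

We use four known facts.

**(G1)** (Ehrhard [12].) Let $K\subseteq\mathbb R\times\mathbb R^k$ be open and convex, with sections $K_t=\{x:(t,x)\in K\}$. Then the planar set $K^*=\{(t,y):\Phi(y)<\gamma(K_t)\}$ is open and convex, and $\gamma(K^*)=\gamma(K)$.

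**(G2)** (Gaussian isoperimetry [10].) For every Borel set $A$ and every $w>0$, we have $\gamma(A+wD)\ge\Phi(\Phi^{-1}(\gamma(A))+w)$.

**(G3)** If $Q=-Q$ is convex and $V$ is a linear subspace, then the Gaussian measure of $Q\cap V$ in $V$ is at least $\gamma(Q)$. Indeed, the measure of a section parallel to $V$ is an even, log-concave function of its position [15].

**(G4)** (Bezdek and Schneider [8, Theorem 2]; see also [1, Lemma 6.7].) For an open cone $C\ne\mathbb R^m$, let $\theta(C)$ be the largest $\theta$ such that $u+\theta D\subseteq C$ for some unit vector $u$. Then $\theta(C)\ge\sin(\pi\gamma(C))$.

With $u$ and $\theta=\theta(C)$ as in (G4), the inclusion $C+C\subseteq C$ gives

$$C+Lu+L\theta D\subseteq C\qquad\text{for all }L>0. \tag{3}$$

The next lemma follows the slicing argument of [4], which treats lattices and $p=1/2$. Lattices and smaller $p$ are treated in [16]. We give a proof because we need a version for truncated lattices.

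**Lemma 2.2** *Let $0<p\le1/2$. Suppose that each of $T_1,\dots,T_m\subseteq\mathbb R$ meets every open interval, bounded or not, of Gaussian measure greater than $p$. Then $T_1\times\dots\times T_m$ meets every open convex set $K$ with $\gamma(K)>p$.*

**Proof.** We use induction on $m$, the case $m=1$ being the hypothesis. The horizontal sections $I_y=\{t:\gamma(K_t)>\Phi(y)\}$ of $K^*$ are open intervals that shrink as $y$ grows. Apply (G1) a second time, to $K^*$ with its coordinates exchanged. The resulting set

$$A=\{(y,z):\Phi(z)<\gamma(I_y)\}$$

is open and convex, has measure $\gamma(K)$, and is closed under decreasing either coordinate.

Let $c=\Phi^{-1}(p)\le0$. If $(c,c)\notin A$, then $A\subseteq\{\lambda_1y+\lambda_2z<(\lambda_1+\lambda_2)c\}$ for some unit vector $\lambda\ge0$. Since $\lambda_1+\lambda_2\ge1$, this gives $\gamma(A)\le p$, a contradiction. Hence $\gamma(I_c)>p$, and $I_c$ contains some $t\in T_1$. Then $\gamma(K_t)>p$, and the induction hypothesis applies to $K_t$. ∎

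Let $\sigma_0=1/(2\Phi^{-1}(3/4))=0.7413\ldots$. Taking $T_i=(\mathbb Z_+-f_i-v_i)/\sigma$ gives the following statement, which we will also apply to subsets of the rows.

**Corollary 2.3** *Let $K$ be open and convex, $v\in\mathbb R^m$ and $\sigma>0$. Then $K$ meets $\Lambda$ in each of the following cases.*

*(i) For some $p\le1/2$, we have $\Pr(v+\sigma g\in K)>p$, while $2\Phi(\frac1{2\sigma})-1\le p$ and $\Phi(-\frac{f_i+v_i}\sigma)\le p$ for all $i$.*

*(ii) We have $\Pr(v+\sigma g\in K)>1/2$, while $\sigma\ge\sigma_0$ and $v\ge-f$.*

### 2.3 A bound for every depth

**Theorem 2.4** *Every free open cone $C$ satisfies $d\,\theta(C)\le\sigma_0\Phi^{-1}(1-\gamma(C))$. Consequently, for all $m\ge2$ and all non-integral $f>0$,*

$$d\sin(\pi\omega(f))\le\sigma_0\,\Phi^{-1}(1-\omega(f)).$$

*In particular, $\omega(f)<0.3$ whenever $d\ge1/2$.*

**Proof.** Take $u$ and $\theta$ as in (3), and let $v=du$, so that $v\ge-f$. By Corollary 2.3(ii), (3) and (G2),

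$$\tfrac12\ge\Pr(v+\sigma_0g\in C)\ge\gamma\big(C+(d\theta/\sigma_0)D\big)\ge\Phi\big(\Phi^{-1}(\gamma(C))+d\theta/\sigma_0\big).$$

This is the first claim. The second follows from (G4) and Lemma 2.1(iii). If $d\ge1/2$ and $0.3\le\omega(f)\le0.5$, its left side exceeds $0.40$ and its right side is below $0.39$. ∎

We end the section by showing that formula (1) can fail at small depth.

**Example 2.5** *Let $m\ge3$ and $f=(\epsilon,\dots,\epsilon)$ with $0<\epsilon\le1/(2m)$. The cone*

$$C=\Big\{r:\ r_1+2\epsilon\sum_{i\ge2}r_i<0,\quad r_1<\frac1m\sum_ir_i\Big\}$$

*is free: its second inequality excludes $-f$, and its first excludes every other point of $\Lambda$. As $\epsilon\to0$, its measure tends to $\frac12-\frac1{2\pi}\arcsin\frac1{\sqrt m}>0.4$. On the other hand, $\omega_2(f)<3/8$.*

## 3 Special case: large depth

**Theorem 3.1** *There is an absolute constant $d_0$ such that $\omega(f)=\omega_2(f)$ for all $m\ge2$ and all non-integral $f\in\mathbb R^m$ of depth at least $d_0$.*

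The proof has three steps. We first show that a large free cone contains a wide, flat set of thickness almost $1$. We then show that such a set can miss $\Lambda$ only if it is nearly orthogonal to a coordinate axis. Finally, we slice the cone along this axis and make an exact comparison in the plane.

Throughout the section, $d$ is larger than a suitable absolute constant, and no estimate depends on $m$. Fix a free open cone $C$ with $p:=\gamma(C)\ge\omega_2(f)$. By Lemma 2.1(iii) and (2), it suffices to prove that $p\le\omega_2(f)$. Let $u$ and $\theta$ be as in (3). From (2), (G4) and Theorem 2.4 we get

$$p\ge\frac1{7d},\qquad \frac{0.495}d\le\theta\le\frac{\sqrt{2\log(7d)}}d. \tag{4}$$

### 3.1 A large free cone is flat

**Lemma 3.2** *Let $K\ne\mathbb R^m$ be open and convex, with $q=\gamma(K)>0$. Let $b=\mathbb E[g\mid g\in K]$, and let $\rho$ be the distance from $b$ to the boundary of $K$. Then $|b|\le\sqrt{2\log(1/q)}$ and $\rho\ge q/2$. Moreover, at least half of the measure of $K$ lies at distance less than $2\rho$ from one supporting hyperplane.*

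**Proof.** By Jensen's inequality, $e^{|b|^2}\le\mathbb E[e^{b^Tg}\mid g\in K]\le e^{|b|^2/2}/q$, which bounds $|b|$.

Take the supporting hyperplane at a boundary point nearest to $b$. The distance to this hyperplane is affine on $K$, so its conditional mean is $\rho$. Markov's inequality gives the last claim. A slab of width $2\rho$ has measure at most $2\rho\varphi(0)\le\rho$, and hence $q/2\le\rho$. ∎

Apply the lemma to $C$, and from now on let $b$ and $\rho$ refer to $C$. By the definition of $\theta$ and by (4),

$$\rho\le\theta|b|\le\frac{2\log(7d)}d .$$

Supporting hyperplanes of a cone pass through $0$. So there is a unit vector $a$ such that

$$C'=\{r\in C:\ 0<a^Tr<2\rho\}\qquad\text{satisfies}\qquad\gamma(C')\ge p/2. \tag{5}$$

**Lemma 3.3** *There are a point $v$ with $|v|\le0.995d$ and an open convex set $Q=-Q$ with $\gamma(Q)\ge0.99$ such that*

$$v+x\in C\qquad\text{whenever }\ x\in\sqrt d\,Q\ \text{ and }\ |a^Tx|\le0.48 .$$

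**Proof.** Consider the cylinder $Z=C'+\mathbb Ra$, and let $q=\gamma(Z)$. The event $g\in Z$ is independent of $a^Tg$. Hence (5) gives $p/2\le q\rho$, so that $q\ge1/(28\log(7d))$.

Let $z=\mathbb E[g\mid g\in Z]$. Then $a^Tz=0$. Also $|z|\le\log d$ and $z+\frac q2D\subseteq Z$, by Lemma 3.2, or trivially if $Z=\mathbb R^m$. Put $t=\log^2d$. By convexity,

$$Z':=(1+t)Z-tz=Z+t(Z-z)\supseteq Z+\tfrac{tq}2D .$$

Here $tq$ is at least a constant multiple of $\log d$, whereas $\Phi^{-1}(q)\ge-O(\sqrt{\log\log d})$. So (G2) gives $\gamma(Z')\ge0.995$. Define

$$Q=Z'\cap(-Z'),\qquad v=0.99\,d\,u+t\sqrt d\,z .$$

The stated bounds on $\gamma(Q)$ and $|v|$ then hold.

Let $x$ be as in the statement, and put $y=x+t\sqrt d\,z$. Then $y\in(1+t)\sqrt d\,Z$. So there is a point $y'\in(1+t)\sqrt d\,C'\subseteq C$ with $y-y'\in\mathbb Ra$. We have

$$|y-y'|\le|a^Tx|+2\rho(1+t)\sqrt d<0.49\le0.99\,d\,\theta .$$

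By (3), the point $v+x=y'+0.99\,d\,u+(y-y')$ lies in $C$. ∎

### 3.2 The thin direction is close to a coordinate axis

For a set $J$ of rows, let $\mathbb R^J$ be the corresponding coordinate subspace, and let $a_J$ be the projection of $a$ onto it.

**Lemma 3.4** *There is a row $l$ such that $\sum_{i\ne l}a_i^2<4/d$.*

**Proof.** We first show that no set $J$ satisfies

$$2/\sqrt d\le|a_J|\le0.9. \tag{6}$$

Suppose that $J$ does, and let $I$ be its complement. Take $v$ and $Q$ from Lemma 3.3. We will round $v$ to a point of $\Lambda$ one block of rows at a time, using $J$ to cancel the error made on $I$. Note that $D\subseteq Q$, since otherwise $Q$ would lie in a symmetric slab of width less than $2$, which has measure less than $0.69$.

By (G3), the set $\{x\in Q\cap\mathbb R^I:|a^Tx|<1\}$ has measure at least $0.68-0.01$ in $\mathbb R^I$. Since $|v|\le d$, we have $v\ge-f$. Corollary 2.3(ii) with $\sigma=1$ therefore gives a point $x^1$ of this set for which the coordinates of $f+v+x^1$ in $I$ are non-negative integers.

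Next let $x^2=-(a^Tx^1)\,a_J/|a_J|^2\in\mathbb R^J$. Then $a^T(x^1+x^2)=0$ and $|x^2|<\sqrt d/2$. Hence $x^2\in\frac12\sqrt d\,Q$ and $|v+x^2|\le d$.

Finally let $K=\{x\in Q\cap\mathbb R^J:|a^Tx|<0.48\}$ and $\sigma=3/4>\sigma_0$. For $g$ standard Gaussian in $\mathbb R^J$, (G3) and (6) give

$$\Pr(\sigma g\in K)\ge2\Phi\Big(\frac{0.48}{0.75\cdot0.9}\Big)-1-0.01>0.51 .$$

By Corollary 2.3(ii), there is an $x^3\in K$ for which the coordinates of $f+v+x^2+x^3$ in $J$ are non-negative integers.

The sum $x=x^1+x^2+x^3$ satisfies $v+x\in\Lambda$. It also satisfies $|a^Tx|<0.48$ and $x\in(2+\frac12\sqrt d)Q\subseteq\sqrt d\,Q$. By Lemma 3.3, $v+x\in C$. This contradicts the freeness of $C$, so (6) is impossible.

Now take an inclusion-minimal set $J$ with $|a_J|\ge2/\sqrt d$, and let $l\in J$. Then $|a_J|>0.9$, and minimality gives $a_l^2>0.81-4/d$. The remaining coordinates of $a$ thus have norm less than $0.9$. As (6) fails for them too, their norm is less than $2/\sqrt d$. ∎

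For this row $l$, let $C_t\subseteq\mathbb R^{m-1}$ denote the section of $C$ at $r_l=t$. One of these sections is much larger than their average $p$.

**Corollary 3.5** *There is a number $t^*$ with $|t^*|\le d^{-1/3}$ and $\gamma(C_{t^*})\ge d^{-2/3}/28$.*

**Proof.** Let $\Delta=d^{-1/3}$. If $r\in C'$ and $|r_l|>\Delta$, then

$$\Big|\sum_{i\ne l}a_ir_i\Big|\ge|a_l|\Delta-2\rho\ge\Delta/2 .$$

By Lemma 3.4, the set of such $r$ has measure at most $2\exp(-d^{1/3}/32)\le p/4$. Hence (5) gives $\gamma\{r\in C:|r_l|\le\Delta\}\ge p/4$. The interval $[-\Delta,\Delta]$ has Gaussian measure less than $\Delta$, so it contains a $t^*$ with $\gamma(C_{t^*})\ge p/(4\Delta)$. Now use (4). ∎

### 3.3 Reduction to the plane

The next lemma concerns a convex set that lies inside a wedge near the apex. It shows that whatever the set gains by leaving the wedge further out, it has already lost inside. This is why the error terms above do not enter the final result.

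**Lemma 3.6** *Let $Y\ge2$ and $-1\le t_1<t_2\le1$. Let $W$ be the open cone in the $(t,y)$-plane spanned by $(t_1,-Y)$ and $(t_2,-Y)$. Let $A$ be an open convex set that is closed under decreasing $y$, contains a point with $y=1-Y$, and satisfies $A\cap\{y\ge-Y\}\subseteq W$. Then $\gamma(A)\le\gamma(W)$.*

**Proof.** For $z\ge Y-1$, the section of $A$ at $y=-z$ is a nonempty interval. It is bounded for $z\le Y$, and hence for all $z$ by convexity. Let $R(z)$ be its right endpoint. The function $R(z)-t_2z/Y$ is concave, and it is non-positive at $z=Y$. So there is a $\kappa\in\mathbb R$ such that

$$R(z)-t_2z/Y\le\kappa(z-Y)\qquad\text{for all }z\ge Y-1 .$$

If $\kappa\le0$, no part of $A$ lies to the right of $W$. Suppose that $\kappa>0$. The part of $A$ to the right of $W$ then has measure at most

$$\kappa\,\varphi(0)\int_Y^\infty(z-Y)\varphi(z)\,dz\le\kappa\,\varphi(0)\varphi(Y)/Y^2 .$$

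For $Y-1\le z\le Y$, the section of $W$ contains an interval of length at least $\kappa(Y-z)$ to the right of $A$. These intervals lie in $[-1,1]$, so together they cover measure at least $\kappa\,\varphi(1)\varphi(Y)/2$. This exceeds the previous bound, because $\varphi(1)/2>\varphi(0)/4$.

The same argument applies on the left, where it uses a disjoint part of $W\setminus A$. Hence $\gamma(A\setminus W)\le\gamma(W\setminus A)$. ∎

**Proof of Theorem 3.1.** Let $A=\{(t,y):\Phi(y)<\gamma(C_t)\}$. By (G1), $A$ is open and convex, and $\gamma(A)=p$. It is also closed under decreasing $y$. Put

$$h=\min\Big\{2d,\ \min_{i\ne l}f_i\Big\}\in[d,2d],\qquad Y=\sqrt{1.5\log d}.$$

Both $\Phi(-Y)$ and $\Phi(1-Y)$ equal $d^{-3/4+o(1)}$. Therefore $\Phi(-Y)\ge Y/d$, and Corollary 3.5 shows that $(t^*,1-Y)\in A$.

Let $\tau\in\mathbb Z_+-f_l$ and $0<z\le Y$. The section $C_\tau$ is free for the rows other than $l$. Apply Corollary 2.3(i) to it, with $v=0$, $\sigma=h/z$ and the probability level $\Phi(-z)$. The two side conditions hold because $f_i\ge h$ for $i\ne l$ and

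$$2\Phi\big(\tfrac z{2h}\big)-1\le Y/d\le\Phi(-z).$$

Since $C$ is a cone, we obtain

$$\gamma(C_{\tau z/h})=\Pr(\sigma g\in C_\tau)\le\Phi(-z).$$

Thus, for every $\tau\in\mathbb Z_+-f_l$, the set $A$ misses the segment from the origin to $(\tau Y/h,-Y)$. This includes the origin itself, as $A$ is open.

The number $\tau^*=t^*h/(Y-1)$ satisfies $|\tau^*|\le2d^{2/3}<f_l$, and the point $(t^*,1-Y)$ lies on none of these segments. Hence $\tau<\tau^*<\tau+1$ for some $\tau\in\mathbb Z_+-f_l$. Let $W$ be the open cone spanned by $(\tau,-h)$ and $(\tau+1,-h)$.

The convex set $A\cap\{y\ge-Y\}$ meets $W$ and misses its boundary, so it is contained in $W$. Also $(|\tau^*|+1)Y/h\le1$. Lemma 3.6 now yields

$$p\le\gamma(W)=\frac1{2\pi}\int_\tau^{\tau+1}\frac{h\,ds}{h^2+s^2}.$$

If $h=2d$, the right side is at most $1/(4\pi d)$, contrary to (4). So $h=f_i$ for some $i\ne l$. The integral is a decreasing function of $|\tau+\frac12|$, so its maximum over $\mathbb Z-f_l$ occurs at $\tau=-\hat f_l$. We conclude that $p\le\gamma(W_{il})\le\omega_2(f)$. ∎

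Theorem 3.1, the inequalities (2) and the bound $\omega(f)\le1/2$ determine the order of magnitude at every depth.

**Corollary 3.7** *For all $m\ge2$ and all non-integral $f>0$, we have $\omega(f)=\Theta(\min\{1,1/d\})$, with absolute implied constants.*

## 4 Negative coefficients in a finite tableau

In the definition of $\omega(f)$, the cut is fixed before the column is drawn. We now reverse this order. Let $r^1,\dots,r^n$ be independent standard Gaussian vectors. Let $N$ be the largest number of negative coefficients in an inequality $\sum_j\alpha_js_j\ge1$ that is valid for $X^+$.

We use the following uniform law of large numbers [17, Section 8.3]. Over a class of sets of VC dimension $V$, the largest difference between the measure of a set and the fraction of the columns that it contains has expectation $O(\sqrt{V/n})$.

**Theorem 4.1** *We have $\mathbb E\,|N/n-\omega(f)|=O\big(\sqrt{m^22^m/n}\big)$, with an absolute implied constant.*

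**Proof.** For the lower bound on $N$, fix $B$ with $\gamma\{\psi_B<0\}\ge\omega(f)-n^{-1/2}$. The number of columns with $\psi_B(r^j)<0$ is binomial, with standard deviation at most $\sqrt n$.

For the upper bound, take an inequality with $N$ negative coefficients, and let $K$ be the cone generated by their columns. It is free by Lemma 2.1(i). Almost surely, either $N<m$ or $K$ is full-dimensional.

In the second case, $f+K$ lies in a maximal NLPF set $B$, which is a polyhedron with at most $2^m$ facets [2, 6]. Then $K\subseteq RC(B)$. The interior of $RC(B)$ is free because $f\in B$, so $\gamma(RC(B))\le\omega(f)$. Intersections of $2^m$ half-spaces in $\mathbb R^m$ form a class of VC dimension $O(m^22^m)$ [9], and the uniform law finishes the proof. ∎

An exponential number of columns is needed here in general. With fewer columns, a cut can be fitted to the sample.

**Theorem 4.2** *Fix $d\in\frac12+\mathbb Z_+$. For each $m$, let $f\in(\frac12+\mathbb Z_+)^m$ have depth $d$. If $m\to\infty$, $n/m\to\infty$ and $\log n=o(m)$, then $N/n\to1/2$ in probability.*

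**Proof.** A free convex cone lies in a half-space through the origin. So the upper bound follows from Lemma 2.1(i) and the uniform law for half-spaces.

For the lower bound, assume that $f_1=d$, fix $\epsilon>0$, and let $J=\{j:r^j_1\le-2\epsilon\}$. Then $|J|/n\to\Phi(-2\epsilon)$. Let $C$ be the open cone generated by the balls $r^j+\epsilon D$ for $j\in J$. Since $\epsilon$ is arbitrary, Lemma 2.1(ii) reduces the claim to showing that $C$ is free with probability tending to $1$. We may assume that all $|r^j|\le2\sqrt m$, as this fails with probability at most $ne^{-m/2}$.

Suppose that $y=\sum_{j\in J}s_j(r^j+e^j)\in\Lambda$, where $s\ge0$ and $|e^j|<\epsilon$. From $y_1\ge-d$ we get $\sum_js_j\le M:=d/\epsilon$. So $y$ is within distance $d$ of the convex hull of $P=\{0,Mr^1,\dots,Mr^n\}$.

By Maurey's sampling argument (see [17]), each point of this hull is within $2M\sqrt{m/k}$ of an average of $k$ elements of $P$, with repetitions allowed. Take $k=\lceil(32M)^2\rceil$. For large $m$, one of these averages is then at distance less than $\sqrt m/8$ from $\Lambda$.

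There are at most $(n+1)^k=e^{o(m)}$ such averages, and each has independent centered Gaussian coordinates. A centered Gaussian variable is within $1/4$ of an integer with probability at least $1/2$, because its density modulo $1$ is even and decreases on $[0,1/2]$. By Hoeffding's inequality, a given average has at least $m/4$ such coordinates, except with probability $e^{-m/8}$. In that case its distance from $\Lambda\subseteq(\frac12+\mathbb Z)^m$ is at least $\sqrt m/8$. A union bound completes the proof. ∎

## 5 Conclusion

We measured the effect of non-negativity by the solid angle on which a cut is negative. At large depth, additional rows and facets do not increase this angle beyond what a two-row wedge provides. At every depth they increase it by at most a constant factor. Theorem 4.2 shows that many rows can still help when the cut is fitted to subexponentially many columns.

We have not computed $d_0$, and the value that our proof would give is very large. Example 2.5 shows only that formula (1) can fail near the origin, and we do not know whether it holds for all $d\ge1/2$. For $f=(\frac12,\dots,\frac12)$ we have proved that $1/4\le\omega(f)<0.3$. The value $1/4$ would follow if every open cone of solid angle greater than $1/4$ contained a vector of $\{-1,1\}^m$. It also remains to find the limit of $N/n$ when $n=e^{\beta m}$, between the ranges of Theorems 4.1 and 4.2.
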